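\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\nH}[1]{\|#1\|_{\bm H}}
\newcommand{\nN}[1]{\|#1\|_{\bm N}}
\newcommand{\nQ}[1]{\|#1\|_{\bm Q}}
\newcommand{\eps}{\bm\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A short convergence proof of the consensus-based parallel ADMM algorithm for regression with combined regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel alternating direction method of multipliers (ADMM) of Wu, Zhang and Cui fits regression models with combined regularizations to distributed data. Their main theorem asserts that the iterates converge, and that the squared length of step $k$ is at most $1/(k+1)$ times the squared initial error. We derive both assertions from one two-point inequality, whose proof is a single expansion of squares. The proof is self-contained and covers every initial point. The bound holds for all $k\ge2$, and for all $k\ge0$ if the initial multiplier satisfies a dual feasibility condition, as it does for the zero start. A scalar example shows that primal feasibility alone does not suffice at $k=0$ or $k=1$.
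\end{abstract}

\section{Introduction}
Large regression datasets are often held in pieces $(\bm X_m,\bm y_m)$, $m=1,\dots,M$, on separate machines. For this setting, \cite{WZC} proposed a consensus-based parallel ADMM algorithm to solve
\begin{equation}\label{model}
\min_{\bm\beta\in\mathcal C}\ \sum_{m=1}^M\mathcal L(\bm y_m-\bm X_m\bm\beta)+P_{\lambda_1}(\bm\beta)+P_{\lambda_2}(\bm G\bm\beta).
\end{equation}
Here $\mathcal C\subseteq\mathbb R^p$ is a nonempty polyhedron, $\mathcal L$ is a finite convex loss, and $P_{\lambda_1}$ is a possibly weighted $\ell_1$ penalty. The last term is a ridge or group lasso penalty with $\bm G=\bm I_p$, or a total variation penalty with $\bm G$ the difference matrix $\bm F$. Nonconvex penalties are handled there through a sequence of such convex problems.

Theorem 1 of \cite{WZC} states global convergence and a non-ergodic $O(1/k)$ rate. Its proof derives a contraction inequality from variational inequalities, and then refers to other papers for both the convergence and the rate. In this paper, we give a direct proof with three advantages.
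\begin{enumerate}
\item One computation shows that both the error and the step length decrease. Earlier direct proofs need a separate computation for each.
\item It works on the iterates as they are computed. Beyond first-order optimality, the only convex analysis it uses is the monotonicity of subgradients.
\item It treats arbitrary initial points, and identifies a qualification that the original statement needs at $k=0,1$.
\end{enumerate}

Section \ref{sec2} recalls two-block ADMM and its known proofs. Section \ref{sec3} describes the parallel algorithm, Section \ref{sec4} states the theorem, Section \ref{sec5} gives the example, and Section \ref{sec6} concludes. The proof is in the Appendix.

\medskip\noindent\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm. For a symmetric positive semidefinite $\bm Q$, we write $\langle\bm a,\bm a'\rangle_{\bm Q}=\bm a^\top\bm Q\bm a'$ and $\nQ{\bm a}^2=\langle\bm a,\bm a\rangle_{\bm Q}$. The subdifferential of a convex function $\theta$ is $\partial\theta$. Braces, as in $\{\bm r_m\}$, stack vectors over $m=1,\dots,M$.

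\section{Preliminaries and Literature Review}\label{sec2}
\subsection{Two-block ADMM}
Let $\theta_1,\theta_2$ be closed proper convex functions, let $\bm A,\bm B$ be injective matrices, and consider
\begin{equation}\label{two}
\min_{\bm u,\bm v}\ \theta_1(\bm u)+\theta_2(\bm v)\quad\text{s.t.}\quad\bm A\bm u+\bm B\bm v=\bm c.
\end{equation}
For $\mu>0$, the augmented Lagrangian is
\[
L_\mu(\bm u,\bm v,\bm z)=\theta_1(\bm u)+\theta_2(\bm v)-\bm z^\top(\bm A\bm u+\bm B\bm v-\bm c)+\tfrac\mu2\|\bm A\bm u+\bm B\bm v-\bm c\|^2.
\]
Given a symmetric $\bm Q\succeq0$, one ADMM step sends $\bm w=(\bm u,\bm v,\bm z)$ to $T\bm w=(\bm u^+,\bm v^+,\bm z^+)$, where
\begin{equation}\label{step}
\left\{\begin{aligned}
\bm u^+&=\argmin_{\bm u'}\ L_\mu(\bm u',\bm v,\bm z)+\tfrac12\nQ{\bm u'-\bm u}^2,\\
\bm v^+&=\argmin_{\bm v'}\ L_\mu(\bm u^+,\bm v',\bm z),\\
\bm z^+&=\bm z-\mu(\bm A\bm u^++\bm B\bm v^+-\bm c).
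\end{aligned}\right.
\end{equation}
Both subproblems are strongly convex. Their unique minimizers are characterized by
\begin{equation}\label{opt}
\bm A^\top\big[\bm z-\mu(\bm A\bm u^++\bm B\bm v-\bm c)\big]+\bm Q(\bm u-\bm u^+)\in\partial\theta_1(\bm u^+),
\qquad\bm B^\top\bm z^+\in\partial\theta_2(\bm v^+).
\end{equation}
Hence $T\bm w=\bm w$ if and only if $\bm A^\top\bm z\in\partial\theta_1(\bm u)$, $\bm B^\top\bm z\in\partial\theta_2(\bm v)$ and $\bm A\bm u+\bm B\bm v=\bm c$. That is, the fixed points of $T$ are the Karush--Kuhn--Tucker (KKT) points: optimal solutions of \eqref{two} together with their multipliers.

We call $\bm w$ \emph{compatible} if it satisfies the dual feasibility condition $\bm B^\top\bm z\in\partial\theta_2(\bm v)$. By \eqref{opt}, every point of the form $T\bm w$ is compatible. We use two seminorms,
\begin{equation}\label{norms}
\nH{\bm w}^2=\nQ{\bm u}^2+\mu\|\bm B\bm v\|^2+\tfrac1\mu\|\bm z\|^2,
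\qquad
\nN{\bm w}^2=\nQ{\bm u}^2+\tfrac1\mu\|\bm z+\mu\bm B\bm v\|^2.
\end{equation}
Finally, subgradients are \emph{monotone}: if $\bm\xi\in\partial\theta(\bm a)$ and $\bm\xi'\in\partial\theta(\bm a')$, then adding the two subgradient inequalities gives $\langle\bm\xi-\bm\xi',\bm a-\bm a'\rangle\ge0$.

\subsection{Existing convergence proofs}
\subsubsection{Direct proofs}
\cite{HY12,HY15} developed the variational inequality analysis followed by \cite{WZC}, and the $1/(k+1)$ bound in $\nH\cdot$ is due to \cite{HY15}. It rests on two separately derived estimates: a contraction towards the solution, and the monotonicity of the step lengths. \citet[Lemmas 2.3 and 2.4]{Jin} shortened both by using monotone subgradients, as we do, but they remain two computations. When $\theta_2$ is the indicator of a subspace, \citet[Lemma 6.2]{Wu26} shows that the step is firmly nonexpansive in $\nH\cdot$ on compatible points. In that setting the two seminorms agree on such points, which is not the case for \eqref{model}.

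\subsubsection{Fixed-point proofs}
ADMM is the Douglas--Rachford method of \cite{LM} applied to the dual problem, and so it is a proximal point method \citep{EB}. Semidefinite proximal terms are covered by \cite{BS}, \cite{BCLN} and \cite{SYZZ}. Once the iteration has been dualized or reordered, one firm nonexpansiveness inequality gives a rate by the argument of \citet[Proposition 8]{BL}. In our notation, however, the right-hand side of that rate is $\nN{\bm w^0-\bm w^*}^2/(k+1)$, which can be twice the required bound.

Our Proposition \ref{prop} is a firm nonexpansiveness inequality with $\nN\cdot$ on the left and $\nH\cdot$ on the right. This mixed form holds for all pairs of points. It needs no reformulation of the algorithm and loses no constant. The simplification lies in this form; the arguments applied to it are classical. The summation is that of \cite{BL}. The cluster point argument is the standard one for nonexpansive maps, adapted to seminorms as in \citet[Theorem 2.9]{BCLN}. The estimate \eqref{half}, which we need only for incompatible starts, is the first nontrivial case of the sharp proximal point bound of \cite{GY}. All three are proved in the Appendix.

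\section{Parallel ADMM algorithm}\label{sec3}
Following the consensus approach of \cite{Boyd}, \cite{WZC} split \eqref{model} through the constraints $\bm G\bm\beta=\bm b$, $\bm\beta_m=\bm\beta$ and $\bm X_m\bm\beta_m+\bm r_m=\bm y_m$, with multipliers $\bm f$, $\bm e_m$ and $\bm d_m$. The result is \eqref{two} with
\begin{gather*}
\bm u=(\bm\beta,\{\bm r_m\}),\qquad\bm v=(\{\bm\beta_m\},\bm b),\qquad\bm z=(\bm f,\{\bm e_m\},\{\bm d_m\}),\\
\bm A\bm u=(\bm G\bm\beta,\{-\bm\beta\},\{\bm r_m\}),\quad
\bm B\bm v=(-\bm b,\{\bm\beta_m\},\{\bm X_m\bm\beta_m\}),\quad
\bm c=(\bm0,\{\bm0\},\{\bm y_m\}),\\
\theta_1(\bm u)=P_{\lambda_1}(\bm\beta)+I_{\mathcal C}(\bm\beta)+\textstyle\sum_m\mathcal L(\bm r_m),\qquad\theta_2(\bm v)=P_{\lambda_2}(\bm b),
\end{gather*}
where $I_{\mathcal C}$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere. Both $\bm A$ and $\bm B$ are injective, whatever the data.

\medskip\noindent\textbf{Algorithm 1} \citep{WZC}. Repeat the following, always using the latest values.
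\begin{enumerate}
\item \emph{Central machine}: minimize $L_\mu+\frac12\|\bm\beta-\bm\beta^k\|_{\bm S}^2$ over $\bm\beta$, then $L_\mu$ over $\bm b$.
\item \emph{Local machines, in parallel}: minimize $L_\mu$ over $\bm r_m$, then over $\bm\beta_m$.
\item Update the multipliers by $\bm z\leftarrow\bm z-\mu(\bm A\bm u+\bm B\bm v-\bm c)$.
\end{enumerate}
Their choice is $\bm S=\bm0$ if $\bm G=\bm I_p$, and $\bm S=\eta\bm I_p-(M\bm I_p+\bm F^\top\bm F)$ with $\eta=M+4$ if $\bm G=\bm F$. We allow any symmetric $\bm S\succeq0$. As in their proof, all minimizations are exact, including the one over $\bm\beta\in\mathcal C$.

No term of $L_\mu$ contains both $\bm b$ and an $\bm r_m$, so the update of $\bm b$ may be postponed until after step 2. Moreover, $L_\mu$ separates over $\bm\beta,\bm r_1,\dots,\bm r_M$ for fixed $\bm v$, and over $\bm\beta_1,\dots,\bm\beta_M,\bm b$ for fixed $\bm u$. Algorithm 1 is therefore $\bm w^{k+1}=T\bm w^k$ with $\bm Q=\operatorname{diag}(\bm S,\bm0)$. This grouping is the one used by \cite{WZC}, after \cite{CHYY}.

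\section{Convergence Analysis}\label{sec4}
\begin{thm}\label{main}
Suppose that \eqref{two} has a KKT point, and let $\bm w^k$ be generated by Algorithm 1 from any $\bm w^0$. Then $\bm w^k$ converges to a KKT point. For every KKT point $\bm w^*$, and in particular for the limit,
\begin{equation}\label{rate}
\nH{\bm w^k-\bm w^{k+1}}^2\le\frac1{k+1}\nH{\bm w^0-\bm w^*}^2
\end{equation}
holds for all $k\ge2$. If $\bm w^0$ is compatible, it holds for all $k\ge0$.
\end{thm}

\begin{rem}
The vector $\tilde{\bm v}^k$ of \cite{WZC} is $\bm w^k$ without the $\bm r_m^k$, which do not enter $\nH\cdot$. So \eqref{rate} is their inequality, with the same matrix and the same constant. This $O(1/k)$ bound is also what they call a linear rate; no geometric rate is meant.
\end{rem}

\begin{rem}
For Algorithm 1, compatibility means that $\bm e_m^0+\bm X_m^\top\bm d_m^0=\bm0$ for all $m$ and $-\bm f^0\in\partial P_{\lambda_2}(\bm b^0)$. It holds whenever $\bm b^0=\bm0$ and $\bm z^0=\bm0$. The original theorem asks for a feasible start without defining the term, and its proof uses compatibility when it applies the optimality condition of $\bm v^k$ at $k=0$. If feasibility includes this condition, Theorem \ref{main} contains the original statement. If it refers only to the constraints, that statement is false at $k=0,1$ by Section \ref{sec5}, and Theorem \ref{main} proves all the rest of it.
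\end{rem}

\begin{rem}
The original theorem also presupposes a KKT point. One always exists for the least squares, quantile, square root and Huber losses. Indeed, the objective of \eqref{model} is then a continuous coercive function of $(\{\bm X_m\bm\beta\},\bm W\bm\beta,\bm G\bm\beta)$, where $\bm W$ is the diagonal matrix of $\ell_1$ weights. This vector ranges over a polyhedron, so the minimum is attained. A convex program with only affine constraints and a finite optimal value has a multiplier if some feasible point lies in the relative interior of the domain of its objective \citep[Corollary 28.2.2]{Roc}. Any $\bm\beta$ in the relative interior of $\mathcal C$ gives such a point.
\end{rem}

\section{A numerical example}\label{sec5}
Consider median regression with an elastic-net penalty and one observation. Take $p=M=\mu=1$, $X_1=G=1$, $y_1=S=0$, $\mathcal C=\mathbb R$, $\mathcal L(r)=|r|/2$, $P_{\lambda_1}(\beta)=|\beta|$ and $P_{\lambda_2}(b)=b^2$. With $\sigma_t(a)=\operatorname{sign}(a)\max(|a|-t,0)$, the updates are
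\begin{gather*}
\beta^+=\tfrac12\sigma_1(\beta_1-e+b+f),\qquad b^+=\tfrac13(\beta^+-f),\qquad r^+=\sigma_{1/2}(d-\beta_1),\\
\beta_1^+=\tfrac12(d-r^++\beta^++e),\quad d^+=d-\beta_1^+-r^+,\quad e^+=e-\beta_1^++\beta^+,\quad f^+=f-\beta^++b^+.
\end{gather*}
Start from $d=e=\frac12$, with all other variables zero. This point satisfies every constraint, but it is not compatible. The variables $\beta,b,r,f$ stay at zero, and the limit $\bm w^*=\bm0$ is reached in two steps. Since $\nH{\bm w}^2=2\beta_1^2+b^2+d^2+e^2+f^2$, we obtain the following values.
\begin{center}
\begin{tabular}{cccc}
\toprule
$k$ & $(\beta_1^k,d^k,e^k)$ & Left side of \eqref{rate} & Right side of \eqref{rate}\\
\midrule
0 & $(0,\,1/2,\,1/2)$ & $1$ & $1/2$\\
1 & $(1/2,\,0,\,0)$ & $1/2$ & $1/4$\\
2 & $(0,\,0,\,0)$ & $0$ & $1/6$\\
\bottomrule
\end{tabular}
\end{center}
Thus neither $k=0$ nor $k=1$ can be included for general starting points.

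\section{Conclusion and further research}\label{sec6}
The convergence theorem of \cite{WZC} follows from one inequality, applied once to an iterate and a solution and once to two consecutive iterates. The regression structure enters only through Section \ref{sec3}, so the proof applies to every iteration of the form \eqref{step}. It would be interesting to know whether a similar pair of seminorms shortens the analysis of ADMM with a longer multiplier step.

\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem[Boyd et al.(2011)]{Boyd} Boyd, S., Parikh, N., Chu, E., Peleato, B. and Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.} 3, 1--122.
\bibitem[Bredies et al.(2022)]{BCLN} Bredies, K., Chenchene, E., Lorenz, D. and Naldi, E. (2022). Degenerate preconditioned proximal point algorithms. \emph{SIAM J. Optim.} 32, 2376--2401. Numbering as in arXiv:2109.11481.
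\bibitem[Bredies and Sun(2017)]{BS} Bredies, K. and Sun, H. (2017). A proximal point analysis of the preconditioned alternating direction method of multipliers. \emph{J. Optim. Theory Appl.} 173, 878--907.
\bibitem[Br\'ezis and Lions(1978)]{BL} Br\'ezis, H. and Lions, P.-L. (1978). Produits infinis de r\'esolvantes. \emph{Israel J. Math.} 29, 329--345.
\bibitem[Chen et al.(2016)]{CHYY} Chen, C., He, B., Ye, Y. and Yuan, X. (2016). The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. \emph{Math. Program.} 155, 57--79.
\bibitem[Eckstein and Bertsekas(1992)]{EB} Eckstein, J. and Bertsekas, D. P. (1992). On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.} 55, 293--318.
\bibitem[Gu and Yang(2019)]{GY} Gu, G. and Yang, J. (2019). Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495.
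\bibitem[He and Yuan(2012)]{HY12} He, B. and Yuan, X. (2012). On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method. \emph{SIAM J. Numer. Anal.} 50, 700--709.
\bibitem[He and Yuan(2015)]{HY15} He, B. and Yuan, X. (2015). On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers. \emph{Numer. Math.} 130, 567--577.
\bibitem[Jin(2023)]{Jin} Jin, Q. (2023). On convergence rates of proximal alternating direction method of multipliers. arXiv:2310.06211.
\bibitem[Lions and Mercier(1979)]{LM} Lions, P.-L. and Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 964--979.
\bibitem[Rockafellar(1970)]{Roc} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem[Sun et al.(2024)]{SYZZ} Sun, D., Yuan, Y., Zhang, G. and Zhao, X. (2024). Accelerating preconditioned ADMM via degenerate proximal point mappings. arXiv:2403.18618.
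\bibitem[Wu(2026)]{Wu26} Wu, X. (2026). A prediction--correction analysis of two-way block splitting in distributed learning. arXiv:2609.27924.
\bibitem[Wu et al.(2023)]{WZC} Wu, X., Zhang, Z. and Cui, Z. (2023). A unified consensus-based parallel ADMM algorithm for high-dimensional regression with combined regularizations. arXiv:2311.12319.
\end{thebibliography}
\end{footnotesize}

\newpage
\section*{Appendix}
\appendix
\section{Proof of the Convergence Theorem}
Dividing $\theta_1,\theta_2,\bm Q$ and $\bm z$ by $\mu$ turns \eqref{step} into the same iteration with penalty parameter $1$. It preserves compatibility and divides both quadratic forms in \eqref{norms} by $\mu$. We therefore take $\mu=1$.

\begin{prop}\label{prop}
For any two points $\bm w,\bm w'$, the differences $\bm\delta=\bm w-\bm w'$ and $\bm\delta^+=T\bm w-T\bm w'$ satisfy
\begin{equation}\label{key}
\nN{\bm\delta^+}^2+\nN{\bm\delta-\bm\delta^+}^2\le\nH{\bm\delta}^2.
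\end{equation}
If $\bm w,\bm w'$ are compatible, then $\nH{\bm\delta}\le\nN{\bm\delta}$. In particular, $\nH{\bm\delta^+}\le\nN{\bm\delta^+}\le\nH{\bm\delta}$ for all $\bm w,\bm w'$.
\end{prop}

\begin{proof}
Write $\bm\delta=(\bm u,\bm v,\bm z)$, $\bm\delta^+=(\bm u^+,\bm v^+,\bm z^+)$ and $\bm s=\bm z^++\bm B\bm v^+$. The multiplier update gives $\bm s=\bm z-\bm A\bm u^+$. The right side of \eqref{key} minus the left side is
\begin{align*}
&\|\bm z\|^2+\|\bm B\bm v\|^2-\|\bm s\|^2-\|\bm z+\bm B\bm v-\bm s\|^2+\nQ{\bm u}^2-\nQ{\bm u^+}^2-\nQ{\bm u-\bm u^+}^2\\
&\qquad=2\langle\bm z-\bm s,\ \bm s-\bm B\bm v\rangle+2\langle\bm u^+,\bm u-\bm u^+\rangle_{\bm Q}\\
&\qquad=2\big\langle\bm u^+,\ \bm A^\top(\bm z-\bm A\bm u^+-\bm B\bm v)+\bm Q(\bm u-\bm u^+)\big\rangle.
\end{align*}
This is nonnegative by \eqref{opt} and the monotonicity of $\partial\theta_1$. For compatible points, $\nN{\bm\delta}^2-\nH{\bm\delta}^2=2\langle\bm v,\bm B^\top\bm z\rangle\ge0$ by the monotonicity of $\partial\theta_2$. The last claim follows because $T\bm w$ and $T\bm w'$ are compatible.
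\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a KKT point $\bm w^*=T\bm w^*$, and put $\eps^j=\bm w^j-\bm w^*$ and $\bm g^j=\bm w^j-\bm w^{j+1}$. Apply Proposition \ref{prop} to the pairs $(\bm w^j,\bm w^*)$ and $(\bm w^j,\bm w^{j+1})$. It shows that $\nH{\eps^j}$ and $\nH{\bm g^j}$ are nonincreasing, and that $\nN{\eps^{j+1}}^2+\nN{\bm g^j}^2\le\nH{\eps^j}^2$. As $\nH{\eps^j}\le\nN{\eps^j}$ for $j\ge1$, summing gives
\begin{equation}\label{sum}
\nN{\eps^{l}}^2+\sum_{j=0}^{l-1}\nN{\bm g^j}^2\le\nH{\eps^0}^2\qquad(l\ge1).
\end{equation}

\emph{Rate.} If $j\le k$ and $\bm w^j$ is compatible, then $\nN{\bm g^j}\ge\nH{\bm g^j}\ge\nH{\bm g^k}$. For a compatible start, \eqref{sum} with $l=k+1$ therefore gives \eqref{rate}.

\emph{Convergence.} For any start, $\bm w^1$ is compatible, so the rate gives $\nH{\bm g^k}\to0$. In the notation of the preceding proof, the vectors $\bm z^+$, $\bm B\bm v^+$ and $\bm A\bm u^+=\bm z-\bm z^+-\bm B\bm v^+$ all have norm at most $3\nH{\bm\delta}$. Since $\bm A$ and $\bm B$ are injective, there is a constant $C$ with
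\[
\|T\bm w-T\bm w'\|\le C\nH{\bm w-\bm w'}\qquad\text{for all }\bm w,\bm w'.
\]
Hence $T$ is continuous, the sequence $\bm w^k$ is bounded, and $\bm w^k-T\bm w^k\to\bm0$. The sequence thus has a cluster point, and that point is fixed by $T$. Take it as $\bm w^*$. Then the nonincreasing sequence $\nH{\eps^k}$ tends to $0$, and so does $\|\eps^{k+1}\|\le C\nH{\eps^k}$.

\emph{Rate for an incompatible start.} Let $k\ge2$. For a compatible pair, the right side of \eqref{key} is at most $\nN{\bm\delta}^2$, which gives $\langle\bm\delta^+,\bm\delta-\bm\delta^+\rangle_{\bm N}\ge0$. Adding this for $(\bm w^k,\bm w^*)$ and $(\bm w^{k-1},\bm w^k)$ yields
\[
0\le\langle\bm g^k,\ \eps^{k+1}+\bm g^{k-1}-\bm g^k\rangle_{\bm N}=\langle\bm g^k,\ \eps^{k-1}-2\bm g^k\rangle_{\bm N}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{half}
\nN{\eps^{k-1}}\ge2\nN{\bm g^k}.
\end{equation}
Now take $l=k-1$ in \eqref{sum}. The first term is at least $4\nH{\bm g^k}^2$, and each of the $k-2$ summands with $j\ge1$ is at least $\nH{\bm g^k}^2$. Thus $(k+2)\nH{\bm g^k}^2\le\nH{\eps^0}^2$, which implies \eqref{rate}.
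\end{proof}

\end{document}
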